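# THE NONCONVEX MINIMIZATION PRINCIPLE FOR CONES THAT ARE NOT NORMAL

Claude

*Autonomous unpublished manuscript*

**0.** Németh [8, Proposition 2] extended Ekeland's variational principle [4] to maps from a Banach space $X$ into a Banach space $Y$ ordered by a regular cone. The perturbation may be any positive continuous sublinear operator $P$ with $\|P(x)\|\ge\delta\|x\|$. His argument starts from the fact that a regular cone is normal. We ask how far the theorem survives when even normality is lost, as it is for the pointwise order in spaces of smooth functions.

If $Y$ is reflexive, weakly sequentially complete, or has the Radon–Nikodým property, no extension is possible: we construct a counterexample for *every* non-regular closed cone and *every* infinite-dimensional $X$. Yet normality is not necessary in general. For the non-normal cone of nonnegative little Hölder functions, the principle holds exactly when $X$ is reflexive. We settle the question for all non-normal closed cones in a class of spaces containing $c_0$. For non-normal cones in $\ell_q$ and $X=\ell_p$, $1<p<q<\infty$, we also find the exact Hölder exponent of $P$ above which the principle is restored.

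For arbitrary cone-valued metrics the role of regularity is known [9], [17]. There the metric space may be chosen to suit the cone, whereas here $X$ is prescribed and the perturbation must be sublinear and continuous on all of $X$. The principle of [6] assumes a weakly normal cone. Those of Tammer and Zălinescu [16] and Qiu [13] allow non-normal cones, but assume that positive functionals keep the perturbation away from zero; see [7, Section 2] for a comparison. We assume only Németh's lower bound on the norm.

**1. Terminology and results.** Throughout, $X$ and $Y$ are real Banach spaces, and $Y$ is ordered by a closed convex cone $K$ with $K\cap(-K)=\{0\}$. The cone of positive functionals in $Y^*$ is $K^*$. The cone $K$ is *regular* if monotone order bounded sequences converge. It is *normal* if, for some $C$, the relation $0\le y\le z$ implies $\|y\|\le C\|z\|$.

An operator $P:X\to K$ is *admissible* if it is continuous, positively homogeneous and subadditive for the order, and if $\|P(x)\|\ge\delta\|x\|$ for some $\delta>0$ and all $x$. Continuity at $0$ gives also $\|P(x)\|\le C\|x\|$.

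A map $F$ into $Y$ is *submonotone* if $x_n\to x$ and $F(x_{n+1})\le F(x_n)$ for all $n$ imply $F(x)\le F(x_n)$ for all $n$. This is the semicontinuity used in [8], worded so that $(F(x_n))$ need not converge. Continuous maps are submonotone.

We say that *the principle holds for $P$* if the following is true. Let $V\subset X$ be closed, let $F:V\to Y$ be submonotone, and let $u\in V$ be such that $F(V)\cap(F(u)-K)$ has a lower bound. Then for each $\varepsilon>0$ there is $v\in V$ with
$$F(v)\le F(u)-\varepsilon P(u-v),\tag{1}$$
$$F(v)-F(w)-\varepsilon P(v-w)\notin K\quad\text{for all }w\in V\setminus\{v\}.\tag{2}$$
These are assertions (iv) and (v) of [8, Proposition 2]. The principle *holds for $(X,K)$* if it holds for every admissible $P$. Németh's proof shows that this is so when $K$ is regular.

The principle *fails strongly for $P$* if there are $e\in K$ and a convex Lipschitz function $f:X\to[0,\infty)$ such that, for $V=X$ and $F=f(\cdot)e$, no $v$ satisfies (2) for any $\varepsilon>0$.

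Recall that a basic sequence $(y_n)$ is *boundedly complete* if $\sum a_ny_n$ converges whenever its partial sums are bounded.

PROPOSITION 1. *Let $K$ be non-normal and $X$ infinite-dimensional. Suppose that one of the following holds:*

(a) *$X$ is not reflexive;*

(b) *$K^*-K^*$ is not norm dense in $Y^*$;*

(c) *every infinite-dimensional closed subspace of $Y$ contains a boundedly complete basic sequence.*

*Then the principle fails strongly for some admissible $P$. In cases* (b) *and* (c) *one can take $P$ even.*

Call a norm on $Y$ *locally flat* if for each $y\ne0$ there is $r>0$ such that $\|y+h_n\|\to\|y\|$ for every weakly null sequence with $\|h_n\|\le r$. The norm of $c_0$ is locally flat, with $r=\|y\|$. So is every norm that depends locally on finitely many coordinates in the sense of [10].

PROPOSITION 2. *Suppose that $Y$ has an equivalent locally flat norm. Let $K$ be non-normal and $X$ infinite-dimensional. Then the principle holds for $(X,K)$ if and only if $X$ is reflexive and $K^*-K^*$ is norm dense in $Y^*$.*

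PROPOSITION 3. *Let $X=\ell_p$ and $Y=\ell_q$ with $1<p<q<\infty$. Let $K$ be non-normal and $0<\gamma\le1$. The principle holds for all admissible operators that are $\gamma$-Hölder on the unit ball if and only if $\gamma>p/q$.*

After three lemmas we prove Proposition 2, and then turn to the constructions. Standard facts on basic sequences are taken from [1]. In particular we use these two.

* (Kadec–Pełczyński) A normalized sequence with no nonzero weak cluster point has a basic subsequence.
* (Bessaga–Pełczyński) In a Banach space containing no copy of $c_0$, a series with bounded finite subsums converges.

**2. Three lemmas.** Put
$$\rho(y)=\operatorname{dist}(y,-K)=\inf\{\|z\|:z\ge y\}=\max\{y^*(y):y^*\in K^*,\ \|y^*\|\le1\}.$$
This functional is sublinear, monotone and 1-Lipschitz, and it vanishes exactly on $-K$. For admissible $P$, the functional $\rho\circ P$ is continuous, sublinear and positive off the origin. Set
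$$c(P)=\inf_{\|x\|=1}\rho(P(x)).$$
Continuous convex functions are weakly lower semicontinuous. So a normalized sequence with $\rho(P(x_n))\to0$ has no nonzero weak cluster point, and therefore has a basic subsequence. The same is true of a normalized sequence $(k_n)$ in $K$ with $\rho(k_n)\to0$.

The first lemma adapts two familiar arguments: the failure of Ekeland's principle for incomplete metrics [15], and its proof by nearly maximal steps (cf. [7, Theorem 3.7]).

LEMMA 1. *Let $P$ be admissible.*

(i) *If $c(P)=0$, the principle fails strongly for $P$.*

(ii) *If $c(P)>0$ and $X$ contains no copy of $c_0$, the principle holds for $P$.*

*Proof.* (i) Choose a normalized basic sequence $(x_n)$ and vectors $y_n\ge P(x_n)$ with $\|y_n\|\le8^{-n}$. Then $e=\sum4^ny_n\in K$ and $P(x_n)\le4^{-n}e$. Let $(x_n^*)$ be a bounded sequence in $X^*$ biorthogonal to $(x_n)$, and put
$$f(x)=\sum_{n\ge1}2^{-n}|n+x_n^*(x)|.$$
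This function is nonnegative, convex and Lipschitz. Given $v$ and $\varepsilon$, take $n$ so large that $n+x_n^*(v)\ge1$ and $2^n\ge\varepsilon$. For $w=v-x_n$ we get $(f(v)-f(w))e=2^{-n}e\ge\varepsilon P(v-w)$.

(ii) Let $S(x)=\{w\in V:F(w)\le F(x)-\varepsilon P(x-w)\}$. Then $x\in S(x)$, and $w\in S(x)$ implies $S(w)\subset S(x)$. Let $y_0$ be a lower bound of $F(V)\cap(F(u)-K)$, and put $R=\rho(F(u)-y_0)/(\varepsilon c(P))$. The set $S(u)$ lies within distance $R$ of $u$. Starting from $v_0=u$, choose $v_{n+1}\in S(v_n)$ with
$$\|v_{n+1}-v_n\|\ge\tfrac12\sup\{\|w-v_n\|:w\in S(v_n)\}.$$
Put $z_n=v_n-v_{n+1}$. For $A\subset\{0,\dots,N\}$ we have
$$\varepsilon P\Big(\sum_{n\in A}z_n\Big)\le\varepsilon\sum_{n\le N}P(z_n)\le F(u)-y_0,$$
so $\|\sum_Az_n\|\le R$. Hence $\sum z_n$ converges, and $v_n\to v\in V$.

For $m\ge n$, submonotonicity gives $F(v)\le F(v_m)\le F(v_n)-\varepsilon P(v_n-v_m)$. Letting $m\to\infty$ shows $v\in S(v_n)$, and $n=0$ gives (1). If $w\in S(v)$, then $\|w-v_n\|\le2\|z_n\|\to0$, so $w=v$. This is (2). Q.E.D.

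LEMMA 2. *If $K$ is not normal, it contains a normalized basic sequence $(k_n)_{n\ge0}$ with $\rho(k_n)\to0$. Under* (b) *or* (c) *the sequence can be chosen so that*
$$\sum a_nk_n\ \text{ converges whenever all }a_n\ge0\text{ and the partial sums are bounded.}\tag{3}$$

*Proof.* Non-normality gives unit vectors $k_n\in K$ with $\rho(k_n)\to0$, and we pass to a basic subsequence.

For the second assertion, note that $\operatorname{dist}(h,K)=\rho(-h)$. So for any unit vectors $h_n$ with $\rho(\pm h_n)\to0$ there are unit vectors $k_n'\in K$ with $\|k_n'-h_n\|\to0$, and then $\rho(k_n')\to0$.

Assume (b), and take $y^*$ at distance greater than $1$ from $K^*-K^*$. Let $B^*$ be the dual unit ball and $D=K^*\cap B^*$. The weak\* compact convex set $B^*+nD-nD$ does not contain $y^*$. Separation gives a unit vector $h_n$ with
$$y^*(h_n)>1+n\rho(h_n)+n\rho(-h_n).$$
Thus $\rho(\pm h_n)\to0$. The corresponding sequence $(k_n')$ has a basic subsequence on which $y^*\ge1/2$. For it, the hypothesis in (3) forces $\sum a_n<\infty$.

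Assume (c). Take $(k_n)$ as in the first assertion, with basis constant $b$ and $\sum\rho(k_n)<\infty$. Its closed span contains a boundedly complete basic sequence. Choose successive normalized blocks $h_N$ of the latter whose coordinates on $k_0,\dots,k_N$ vanish. Then $(h_N)$ is boundedly complete, and
$$\rho(\pm h_N)\le2b\sum_{n>N}\rho(k_n)\to0.$$
By the principle of small perturbations, a subsequence of $(k_N')$ is basic and equivalent to the corresponding subsequence of $(h_N)$. It satisfies (3). Q.E.D.

LEMMA 3. *Let $X$ be reflexive, $K^*-K^*$ norm dense in $Y^*$, and $P$ admissible. Suppose that $\|x_n\|=1$ and $y^*(P(x_n))\to0$ for every $y^*\in K^*$. Then $x_n\to0$ weakly, and $P(x+tx_n)\to P(x)$ weakly for all $x\in X$ and $t>0$.*

*Proof.* For $y^*\in K^*$ the functional $y^*\circ P$ is sublinear and weakly lower semicontinuous. A weak cluster point $z$ of $(x_n)$ therefore has $P(z)\in-K$, whence $z=0$. By reflexivity $x_n\to0$ weakly. Consequently
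$$y^*(P(x))\le\liminf y^*(P(x+tx_n))\le\limsup y^*(P(x+tx_n))\le y^*(P(x)),$$
the last step by subadditivity. Since $(P(x+tx_n))$ is bounded, the convergence extends from $K^*-K^*$ to $Y^*$. Q.E.D.

A sequence as in Lemma 3 exists whenever $c(P)=0$.

**3. The proof of Proposition 2.** Necessity is contained in cases (a) and (b) of Proposition 1. For sufficiency we may assume that the norm of $Y$ is itself locally flat. By Lemma 1 it is enough to show that $c(P)>0$ for every admissible $P$.

The idea is a nonlinear version of the fact that norms depending locally on finitely many coordinates cannot exist on infinite-dimensional reflexive spaces [10]. We use Stegall's theorem [14] (see also [12]). Let $G$ be a lower semicontinuous function, bounded below, on a closed ball of a space $X$ with the Radon–Nikodým property. Then for a dense set of $\ell\in X^*$, the function $G-\ell$ has a minimum point on the ball to which all its minimizing sequences converge.

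Apply this to $G(x)=\|P(x)\|^2$ on the ball of radius $2\delta^{-2}$ about the origin, with $0<\|\ell\|<1$. Call the minimum point $z$. Since $G$ is homogeneous of degree two, the minimum is negative. Hence $\delta^2\|z\|^2<\|z\|$, that is, $0<\|z\|<\delta^{-2}$.

Let $r$ be a flatness radius at $P(z)\ne0$. Choose $0<t<\delta^{-2}$ so that $\|P(z+h)-P(z)\|\le r$ whenever $\|h\|\le t$. Suppose that $c(P)=0$, and take $(x_n)$ as in Lemma 3. That lemma and flatness give
$$G(z+tx_n)-\ell(z+tx_n)\to G(z)-\ell(z).$$
So $(z+tx_n)$ is a minimizing sequence that stays at distance $t$ from $z$, a contradiction. Q.E.D.

**4. The proof of Proposition 1.** By Lemma 1 we need an admissible $P$ with $c(P)=0$. Take $(k_n)_{n\ge0}$ from Lemma 2, with basis constant $b$. Passing to a subsequence preserves (3) and does not increase the basis constant. In this way we can obtain majorants $\bar k_n\ge k_n$, $n\ge1$, whose norms are smaller than any prescribed positive numbers.

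All our operators have the form
$$P(x)=\varphi_0(x)k_0+\sum_{n\ge1}\big[(\alpha_n(x)-\beta_n(x))k_n+\beta_n(x)\bar k_n\big],\tag{4}$$
where $\varphi_0,\alpha_n,\beta_n$ are nonnegative continuous sublinear functionals. The $n$-th bracket equals $\alpha_n(x)k_n+\beta_n(x)(\bar k_n-k_n)$. So if the series converges pointwise, $P$ is sublinear and takes values in $K$. Moreover
$$\rho(P(x))\le\varphi_0(x)+\sum_{n\ge1}(\alpha_n(x)+\beta_n(x))\|\bar k_n\|.\tag{5}$$
Thus non-normality lets us use nonconvex coefficients $\alpha_n-\beta_n$ at the cost of a correction of small norm.

*Case* (a). By Pełczyński's theorem [11], $X$ contains a basic sequence that is not shrinking. Taking blocks, we get a normalized basic sequence $(x_j)_{j\ge1}$ and $\sigma\in X^*$ with $\sigma(x_j)\ge1$. Let $X_0$ be its closed span and $(x_j^*)$ a bounded biorthogonal sequence in $X^*$. Then
$$\omega(x)=\operatorname{dist}(x,X_0)+\sum_j2^{-j}|x_j^*(x)|$$
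is a continuous norm on $X$, and $\omega(x_j)=2^{-j}$. Put $\varphi_0=\omega+(\|\cdot\|-\sigma)^+$, and for $n\ge1$ put
$$\alpha_n=2^{n-1}\omega+(2^{n-1}\omega-\sigma)^+,\qquad\beta_n=(2^n\omega-\sigma)^+.$$
Their difference is
$$\varphi_n=\alpha_n-\beta_n=\min(\sigma,2^n\omega)-\min(\sigma,2^{n-1}\omega)\ge0.$$
Near each $x\ne0$ all but finitely many $\varphi_n$ vanish, and $\sum_{n\ge1}\varphi_n=(\sigma-\omega)^+$. Hence $\Phi=\sum_{n\ge0}\varphi_nk_n$ is continuous on $X$, the origin included, and $\sum_{n\ge0}\varphi_n(x)\ge\|x\|$.

If $N\ge1$ is the last index with $\varphi_N(x)>0$, then $\varphi_n(x)=2^{n-1}\omega(x)$ for $1\le n<N$. These terms add up to at most twice the largest of them. So in all cases
$$\|x\|\le4\max_{n\ge0}\varphi_n(x)\le8b\|\Phi(x)\|.$$

There is $C$ with $\beta_n(x)\le C2^n\|x\|$ for all $n$. Arrange that $\sum C2^n\|\bar k_n\|\le1/(16b)$. Then (4) defines a continuous operator with $\|P(x)\|\ge\|x\|/(16b)$. Finally, $\varphi_0(x_j)=2^{-j}$ and $\alpha_n(x_j),\beta_n(x_j)\le2^{n-j}$. So (5) gives $\rho(P(x_j))\to0$.

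*Cases* (b) *and* (c). Now (3) holds. We transfer norms from $X$ to $Y$ one coordinate at a time, in the spirit of Kadec's homeomorphisms between Banach spaces. The auxiliary norm $\nu$ below is of the type used by Davis and Johnson [3].

*Step 1: the coefficients.* For a scalar sequence $a=(a_j)_{j\ge1}$ put
$$T_m(a)=\sup_{N\ge m}\Big\|\sum_{j=m}^Na_jk_j\Big\|,\qquad\nu(a)=\sum_{m\ge1}2^{-m}T_m(a).$$
Finite sequences are extended by zeros. On them $\nu$ is a norm, and $\nu(a)\le\sum|a_j|$.

Fix $a_1,\dots,a_{n-1}$. For $m<n$ the function $t\mapsto T_m(a_1,\dots,a_{n-1},t)$ is convex and minimal at $0$. For $m=n$ it equals $|t|$. So $t\mapsto\nu(a_1,\dots,a_{n-1},t)$ increases continuously on $[0,\infty)$, with slope at least $2^{-n}$. We can therefore define functions $\varphi_n:\mathbb R^n\to[0,\infty)$ uniquely and recursively by
$$\nu(\varphi_1(\xi),\dots,\varphi_n(\xi))=\|\xi\|_\infty\qquad(\xi\in\mathbb R^n),\tag{6}$$
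where $\varphi_j$ is applied to the first $j$ coordinates. They are even and positively homogeneous. The slope estimate gives
$$2^{-n}|\varphi_n(\xi)-\varphi_n(\xi')|\le\|\xi-\xi'\|_\infty+\sum_{j<n}|\varphi_j(\xi)-\varphi_j(\xi')|.$$
Thus $\varphi_n$ is $L_n$-Lipschitz, where $L_n=2^n(1+\sum_{j<n}L_j)$. The functions $\varphi_n$ change when we pass to a subsequence of $(k_n)$, but the constants $L_n$ do not.

*Step 2: approximation by differences of seminorms.* The differences of seminorms on $\mathbb R^n$ form a vector lattice, because
$$\max(\alpha-\beta,\alpha'-\beta')=\max(\alpha+\beta',\alpha'+\beta)-(\beta+\beta').$$
Restricted to the sphere $\|\xi\|_\infty=1$, this lattice contains the constants and separates distinct antipodal pairs. By the lattice form of the Stone–Weierstrass theorem it is dense in the even continuous functions on the sphere. The restrictions of the even, positively homogeneous, $L_n$-Lipschitz functions form a totally bounded set, by the Arzelà–Ascoli theorem.

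Put $\eta_n=2^{-n}/(16b)$. It follows that there is $M_n$, depending only on $n$ and $b$, such that every function $\varphi$ of this kind admits seminorms $\alpha,\beta$ with
$$|\varphi-(\alpha-\beta)|\le\eta_n\|\cdot\|_\infty,\qquad\alpha+\beta\le M_n\|\cdot\|_\infty.\tag{7}$$
Only now do we fix the subsequence $(k_n)$, choosing it so that $M_n\|\bar k_n\|\le\eta_n$. We then form the functions $\varphi_n$ by (6), and choose seminorms $\alpha_n,\beta_n$ for them as in (7).

*Step 3: continuity.* Let $X_0$ be a separable infinite-dimensional closed subspace of $X$. Choose functionals $\xi_j\in X^*$ of norm at most one such that the continuous seminorm $s(x)=\sup_j|\xi_j(x)|$ equals $\|x\|$ on $X_0$. Regard $\varphi_n,\alpha_n,\beta_n$ as functions on $X$ by composing them with $(\xi_1,\dots,\xi_n)$. Put
$$\varphi_0(x)=\operatorname{dist}(x,X_0),\qquad\varphi(x)=(\varphi_n(x))_{n\ge1}.$$
Monotone convergence in (6) gives
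$$\nu(\varphi(x))=s(x).\tag{8}$$
In particular $T_1(\varphi(x))<\infty$, so $\Phi(x)=\sum_{n\ge0}\varphi_n(x)k_n$ converges by (3).

Each function $x\mapsto T_m(\varphi(x))$ is lower semicontinuous, being a supremum of continuous functions. It is also upper semicontinuous, since (8) gives
$$2^{-m}T_m(\varphi(x))=s(x)-\sum_{i\ne m}2^{-i}T_i(\varphi(x)).$$
Given $x$ and $\eta>0$, convergence of the series yields $m$ with $T_m(\varphi(x))<\eta$. This inequality persists in a neighbourhood of $x$. There $\Phi$ differs by at most $\eta$ from the continuous map $\sum_{n<m}\varphi_nk_n$. Hence $\Phi$ is continuous.

*Step 4: the estimates.* For $x'\in X_0$ we have $\|x\|\le s(x')+\|x-x'\|\le s(x)+2\|x-x'\|$. So $\|x\|\le s(x)+2\varphi_0(x)$. Also $T_m(\varphi(x))\le2b\|\Phi(x)\|$ and $\varphi_0(x)\le b\|\Phi(x)\|$. With (8) these give
$$\|x\|\le4b\|\Phi(x)\|.$$
Define $P$ by (4). By (7), its $n$-th bracket differs from $\varphi_n(x)k_n$ by a continuous term of norm at most $2\eta_n\|x\|$. So $P$ is continuous and even, and $\|P(x)\|\ge\|x\|/(8b)$.

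Finally, choose unit vectors $x_j\in X_0$ with $\xi_1(x_j)=\dots=\xi_j(x_j)=0$. Then $\varphi_0(x_j)=0$, and $\alpha_n(x_j)=\beta_n(x_j)=0$ for $n\le j$. By (5), $\rho(P(x_j))\le\sum_{n>j}\eta_n\to0$. Q.E.D.

**5. The proof of Proposition 3.** Put $\theta=p/q$.

*The case $\gamma>\theta$.* Let $P$ be admissible and $\gamma$-Hölder on the unit ball. By homogeneity it is $\gamma$-Hölder on the ball of radius $3$, with some constant $L$. Since $\ell_q$ is reflexive and $K\cap(-K)=\{0\}$, the space $K^*-K^*$ is dense in $Y^*$. Suppose that $c(P)=0$, and take $(x_n)$ as in Lemma 3.

In $\ell_r$, $1<r<\infty$, every weakly null sequence $(h_n)$ satisfies $\|y+h_n\|^r-\|y\|^r-\|h_n\|^r\to0$. Fix $N$ and put $t=N^{-1/p}$. Using this relation in both spaces, we can choose successively $z_0=0$ and $z_{j+1}=z_j+tx_{n_j}$, $j<N$, with
$$\frac1{2N}\le\|z_{j+1}\|^p-\|z_j\|^p\le\frac3{2N},\qquad\|P(z_{j+1})\|^q\le\|P(z_j)\|^q+2L^qt^{\gamma q}.$$
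All the points involved lie in the ball of radius $3$. Then $\|z_N\|^p\ge1/2$, while $\|P(z_N)\|^q\le2L^qN^{1-\gamma/\theta}$. For large $N$ this contradicts admissibility. So $c(P)>0$, and Lemma 1 applies.

*The case $\gamma\le\theta$.* It suffices to construct an admissible $P$ with $c(P)=0$ that is $\theta$-Hölder on the unit ball. The sequence $(k_n)$ of Lemma 2 is weakly null, so we may assume it equivalent to the unit vector basis of $\ell_q$. The constants of equivalence pass to subsequences.

We use a variant of the Mazur map. For $x\in\ell_p$ put
$$a_n=|x(n)|,\qquad s_n=(a_1^p+\dots+a_n^p)^{1/p},\qquad\varphi_n=a_n^\theta s_n^{1-\theta}.$$
Then $\varphi_n^q=(s_n^p-s_{n-1}^p)s_n^{q-p}$. Comparison with the integral of $t^{q/p-1}$ gives
$$\theta\|x\|^q\le\sum_n\varphi_n^q\le\|x\|^q.\tag{9}$$

For constants $M_n\ge1$ to be chosen, and for $a,s\ge0$, put
$$\psi_n(a,s)=\min(a^\theta s^{1-\theta},\,M_na,\,s).$$
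This function is concave, positively homogeneous and nondecreasing, and it vanishes on both axes. Its slopes in $a$ and $s$ are therefore at most $M_n$ and $1$. So $M_na+s-\psi_n(a,s)$ is sublinear and nondecreasing on the quadrant. Consequently
$$\alpha_n=M_na_n+s_n,\qquad\beta_n=\alpha_n-\psi_n(a_n,s_n)$$
are seminorms on $\ell_p$, bounded by $(M_n+1)\|x\|$. Since $a_n\le s_n$,
$$0\le\varphi_n-\psi_n(a_n,s_n)\le M_n^{-\theta/(1-\theta)}\|x\|.$$

Define $P$ by (4) with $\varphi_0=0$. First choose the $M_n$ so that $\sum M_n^{-\theta/(1-\theta)}$ is small. Then choose the subsequence $(k_n)$ so that $\sum(M_n+1)\|\bar k_n\|$ is small. By (9) the series converges, and $\|P(x)\|\ge\delta\|x\|$ for some $\delta>0$. At the $j$-th unit vector, $\alpha_n$ and $\beta_n$ vanish for $n<j$. Hence (5) gives $c(P)=0$.

The map $\sum\beta_n\bar k_n$ is Lipschitz, so it remains to estimate the coefficients $\psi_n$. Let $x,x'$ lie in the unit ball and put $\Delta=\|x-x'\|$. Consider an index with $s_n\le s_n'$. Since $\psi_n$ is nondecreasing and subadditive in its first variable, and $a_n\le s_n$,
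$$|\psi_n(a_n,s_n)-\psi_n(a_n',s_n')|\le|a_n-a_n'|^\theta+a_n^\theta\big((s_n')^{1-\theta}-s_n^{1-\theta}\big).\tag{10}$$
The $q$-th powers of the first terms on the right sum to at most $\Delta^p$. The second term vanishes if $a_n=0$. Otherwise $s_n>0$, and
$$(s_n')^{1-\theta}-s_n^{1-\theta}\le(s_n'-s_n)(s_n')^{-\theta}\le\Delta^\theta(s_n')^{1-2\theta}\le\Delta^\theta\max(1,s_n^{1-2\theta}).$$
So the $q$-th powers of the second terms in (10) sum to at most
$$\Delta^p\sum_{a_n>0}(s_n^p-s_{n-1}^p)\max(1,s_n^{q-2p})\le\Delta^p\int_0^1\max(1,t^{q/p-2})\,dt.$$
Here we used that the integrand is nonincreasing. The integral is finite because $q>p$. The indices with $s_n>s_n'$ are handled by exchanging $x$ and $x'$. Thus $\|P(x)-P(x')\|\le C\Delta^\theta$. Q.E.D.

**6. Some consequences and comments.** The first consequence is that in many classical spaces Németh's hypothesis cannot be weakened at all, even for one fixed domain such as $\ell_2$.

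COROLLARY 1. *Let $Y$ be reflexive, or weakly sequentially complete, or have the Radon–Nikodým property. Let $X$ be any infinite-dimensional Banach space. Then the principle holds for $(X,K)$ if and only if $K$ is regular. If $K$ is not regular, the principle fails strongly for an even admissible operator.*

*Proof.* Sufficiency is Németh's theorem. For the converse we first check (c). In a reflexive space every basic sequence is boundedly complete. By Rosenthal's $\ell_1$ theorem, a weakly sequentially complete space is reflexive or contains $\ell_1$. For spaces with the Radon–Nikodým property, (c) is a theorem of Ghoussoub and Maurey [5].

None of these spaces contains $c_0$. If $K$ is normal, the increments of a monotone order bounded sequence have bounded finite subsums, so the sequence converges. Hence a non-regular cone in $Y$ is non-normal, and Proposition 1 applies. Q.E.D.

For $0<\lambda<1$, let $\mathrm{lip}_\lambda[0,1]$ be the closed subspace of the Hölder space $C^\lambda[0,1]$ defined by $|y(t)-y(t')|=o(|t-t'|^\lambda)$, uniformly as $|t-t'|\to0$.

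COROLLARY 2. *Let $X$ be infinite-dimensional, and let $K$ be the cone of nonnegative functions in $Y$.*

(i) *If $Y$ is $C^1[0,1]$, $C^\lambda[0,1]$ with $0<\lambda<1$, or $W^{1,r}(0,1)$ with $1\le r<\infty$, the principle fails for $(X,K)$.*

(ii) *If $Y=\mathrm{lip}_\lambda[0,1]$, then $K$ is not normal, and the principle holds for $(X,K)$ if and only if $X$ is reflexive.*

*Proof.* The functions $n^{-1}(1+\sin nt)$ show that $K$ is not normal in $C^1$ and $W^{1,r}$. The functions $n^{-\lambda}(1+\sin nt)$ do the same in the Hölder spaces.

(i) The space $W^{1,r}$ is weakly sequentially complete, so Corollary 1 applies. In $C^1$ take $y_n=n^{-1}(1+\sin nt)$ and the functional $y\mapsto y'(0)$. In $C^\lambda$ take $y_n=\min(t^\lambda,1/n)$, and as the functional take the limit of $m^\lambda(y(1/m)-y(0))$ along a free ultrafilter. In both cases $(y_n)$ is bounded and $0\le y_n\le2/n$. So every functional in the closure of $K^*-K^*$ tends to zero on $(y_n)$. The chosen functional equals $1$ on each $y_n$, which proves (b).

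(ii) By Ciesielski's theorem [2], the suitably weighted Faber–Schauder coefficients define an isomorphism of $Y$ onto $c_0$. So $Y$ has an equivalent locally flat norm, and the coefficient functionals span a dense subspace of $Y^*$. They are finite linear combinations of point evaluations, so they lie in $K^*-K^*$. Proposition 2 applies. Q.E.D.

The same contrast occurs for the cone of sequences with nonnegative partial sums. It is non-normal in $c_0$ and in $\ell_q$, $1<q<\infty$, since the unit vectors satisfy $0\le e_n\le(e_1+\dots+e_n)/n$. In $\ell_q$ the principle fails for every infinite-dimensional $X$. In $c_0$ it holds exactly for reflexive $X$, because the partial sum functionals span a dense subspace of $\ell_1$.

Qiu's compatibility condition [13] (condition (13) in [7]) requires, in our setting, that no normalized sequence satisfy $y^*(P(x_n))\to0$ for all $y^*\in K^*$. The proof in Section 3 excludes precisely such sequences. So in the positive case of Proposition 2, this hypothesis follows from norm definiteness alone.

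In case (a) of Proposition 1 the operator cannot always be even. Suppose that $Y$ is locally flat, $K^*-K^*$ is dense, and $X$ has the Radon–Nikodým property, for instance $X=\ell_1$. For even admissible $P$ and $y^*\in K^*$ we have
$$|y^*(P(x\pm tx_n)-P(x))|\le t\,y^*(P(x_n)).$$
This replaces Lemma 3 in Section 3, once the signs are chosen so that $\ell(\pm x_n)\ge0$. Hence the principle holds for every even admissible $P$.

Whenever (1) holds and $u$ is near to minimal in the sense of [8, Proposition 2 (ii)], the estimate $\|u-v\|\le\delta^{-1}$ follows as in [8]. We do not assert that such points $u$ exist for non-regular cones. For finite-dimensional $X$, compactness gives $c(P)>0$, so the principle holds for every $K$.

One case is not decided here for non-normal cones. It is the case in which $X$ is infinite-dimensional and reflexive, $K^*-K^*$ is dense, and $Y$ neither satisfies (c) nor has an equivalent locally flat norm.
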